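# How Far Skimmed Sketches Can Be Improved: Join Sizes over Randomly Ordered Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skimmed sketch of Ganguly, Garofalakis and Rastogi uses about $s$ counters to estimate the join size of two update streams of final size $n$, with additive error about $n^2/s$. For adversarial arrival orders this is optimal. We determine the optimal additive error, up to polylogarithmic factors, when the updates arrive at uniformly random times. The algorithm sees these times, processes both streams in one memory, and answers at the end. Let $L\ge n$ bound the number of updates, let the domain size lie between $n$ and $\mathrm{poly}(n)$, and let $\mathrm{polylog}(n)\le s\le n^{3/4}$. If every tuple is inserted before it is deleted, the optimal error is $n\sqrt L/s$ up to $L=n^2/s$, then $\sqrt n\,(L/s)^{3/4}$ up to $L=n^2/s^{1/3}$, and $n^2/s$ thereafter. If deletions may overtake insertions, it is $(n/s)\min\{\sqrt L,n\}$. Our general bounds remain tight up to $s=n/\mathrm{polylog}(n)$.

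## 1 Introduction

Streams that feed a join often carry deletions as well as insertions. Connections close and orders are cancelled, so the number $L$ of updates can be far larger than the number $n$ of tuples that remain. A linear sketch depends only on the final frequencies. It pays nothing for this turnover, but it also gains nothing from a favorable arrival order.

Ganguly, Garofalakis and Rastogi [1] estimate a join size by extracting the dense frequencies from two hash sketches and treating the four dense and sparse subjoins separately. Up to logarithms, their error with $s$ counters is $n^2/s$, and their space matches the lower bound of Alon et al. [2]. The hard inputs reveal which values matter only after those values have passed by. A random order should reveal them earlier, while deletions should help to conceal them. We quantify both effects.

**Previous Work.** The Count-Min sketch [3] also has error $O(n^2/s)$. Jayaram and Woodruff [4] study the same guarantee when deletions are bounded. Their order is adversarial, and their savings are logarithmic.

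For randomly ordered streams without deletions, Braverman et al. [5] estimate self-join sizes by counting collisions within short blocks, and Woodruff and Zhou [6] improve the dependence on accuracy for higher moments. Tradeoffs between memory and the number of independent samples are known for collision probability [7], uniformity testing [8] and entropy [9]. Braverman, Garg and Woodruff [10] prove lower bounds for randomly ordered signed updates, where a logarithmic factor is at stake.

We know of no earlier polynomial improvement on $n^2/s$ for randomly ordered streams with deletions, nor of a matching lower bound in terms of $L$. Bounds for independent samples do not apply directly, because a deletion is correlated with an insertion that may be far in the past.

**Our Contributions.** Throughout, put $\theta=n/s$ and $c=L/s$, and define

$$
\Delta_{\rm sh}=\sqrt{n\theta\min\{c,n\theta\}},\qquad
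\Delta_{\rm ca}=\Delta_{\rm sh}+\sqrt{n\min\{c^{3/2},\,c\theta^2,\,n\theta^2\}} .
$$

The first quantity concerns *shuffled* streams, whose updates are permuted uniformly. The second concerns *causal* streams, whose order is uniform subject to each insertion preceding its deletion. We write $\Delta$ for whichever applies. For $s\le n^{3/4}$ they are, up to constants:

| Number of updates | $\Delta_{\rm sh}$ | $\Delta_{\rm ca}$ |
|---|---|---|
| $n\le L\le n^2/s$ | $n\sqrt L/s$ | $n\sqrt L/s$ |
| $n^2/s\le L\le n^2/s^{1/3}$ | $n\sqrt L/s$ | $\sqrt n\,(L/s)^{3/4}$ |
| $n^2/s^{1/3}\le L\le n^2$ | $n\sqrt L/s$ | $n^2/s$ |
| $L\ge n^2$ | $n^2/s$ | $n^2/s$ |

In the model of Section 2.1 we prove the following.

• AN ALGORITHM THAT SKIMS EARLY. With $s\le n/2$, error $O(\Delta\log^{3/2}n)$ is attainable using $s$ counters times a polylogarithmic factor (Theorem 1). For $L=O(n)$, this improves on the skimmed sketch by a factor of about $\sqrt n$.

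• A MATCHING LOWER BOUND. With $s\le n/\mathrm{polylog}(n)$ bits and at least $n$ domain values, error $\Delta/\mathrm{polylog}(n)$ is unavoidable (Theorem 2). In particular, the skimmed sketch is optimal up to polylogarithmic factors wherever the table reads $n^2/s$.

## 2 Streams and Random Sketches

### 2.1 The Stream Model

Streams $F$ and $G$ take values in $\{1,\dots,m\}$. A *permanent* tuple generates one insertion. A *transient* tuple generates one insertion and one deletion. An instance specifies how many tuples of each kind each value has in each stream. The final frequencies $f_u,g_u$ count the permanent tuples, and the join size is $f\cdot g$. An *$(n,L)$-instance* has $\|f\|_1,\|g\|_1\le n$ and at most $L$ updates in total, where $L\ge n$. Only the final sizes are bounded by $n$.

Every update receives an independent uniform time in $[0,1]$. This defines the shuffled model. In the causal model, the two times of each transient tuple are then sorted, and the earlier one goes to the insertion. To treat the models together, set

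$$\kappa=1\ \text{(causal)},\qquad \kappa=2\ \text{(shuffled)}.$$

An algorithm knows $m,n,L$ and reads the updates of both streams once, in order of time. It sees the time, stream, value and sign of each update, but no tuple identifier. It *has error $\Delta$* if, on every $(n,L)$-instance, its final output is within $\Delta$ of $f\cdot g$ with probability at least $0.99$ over the times and its own coins.

### 2.2 Hash Sketches and Skimming

We use two known properties of linear hash sketches. Unmarked norms are Euclidean.

**Fact 1 ([11]).** A sketch of $z\in\mathbb R^m$ with $O(b\log(m/\delta))$ counters estimates all coordinates within $\|z_{-b}\|/\sqrt b$, with probability $1-\delta$. Here $z_{-b}$ omits the $b$ entries of largest magnitude. In particular, if $z=f+e$ and $\|f\|_1\le n$, the error is at most $n/b+\|e\|/\sqrt b$. □

**Fact 2 ([12]).** One-table sketches of $y$ and $z$, with $s$ buckets and common four-wise independent hash functions, give an unbiased estimate of $y\cdot z$ with variance at most $2\|y\|^2\|z\|^2/s$. □

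To *skim* $f$ as in [1], estimate its coordinates within $\theta/2$ by Fact 1. Let $\hat f$ retain the estimates that are at least $\theta$, and put $f'=f-\hat f$. Then $|f'_u|\le\min\{f_u,2\theta\}$, so

$$
\hat f_u\le 2f_u,\qquad \|\hat f\|_1\le2n,\qquad \|f'\|^2\le2n\theta. \tag{1}
$$

The same holds for $g$, and

$$
f\cdot g=\hat f\cdot\hat g+\hat f\cdot g'+f'\cdot\hat g+f'\cdot g'. \tag{2}
$$

## 3 Intuition Underlying the Bounds

This section is informal. A value with many more than $c$ updates appears among the first $s$ updates and can be counted exactly. So consider a value with about $c$ updates and final frequency $h$ in $G$.

In a shuffled stream, the prefix $[0,\tau]$ determines $h$ to within about $\sqrt{c/\tau}$. In a causal stream, early updates are almost all insertions, and permanent ones look like transient ones. Only the roughly $c\tau^2$ early deletions separate the two kinds, and the uncertainty is $\sqrt c/\tau$. The value is therefore recognized as dense at time $\tau\approx(\sqrt c/h)^\kappa$.

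From then on we can count its updates in $F$. The missed prefix leaves an error of $\sqrt{c\tau}$ in its $F$-frequency. With $n/h$ such values, the variance of the join estimate is about $nh\cdot c\tau$. For causal streams this is $nc^{3/2}$, which explains the exponent $3/4$.

There is a second obstacle. If somewhat more than $s$ values have $G$-frequency about $\theta$, the algorithm cannot remember which they are. Each of the $L$ updates to $F$ then adds an error of about $\theta$, for a total of $\theta\sqrt L$.

*Example 1.* Let $s=\sqrt n$, so that the skimmed sketch has error about $n^{3/2}$. In both models the optimal error is about $n$ at $L=n$, and about $n^{5/4}$ at $L=n^{3/2}$. At $L=n^{11/6}$ it is about $n^{17/12}$ for shuffled streams, but is already $n^{3/2}$ for causal streams. □

## 4 Join Size Estimation Using Early Skimming

If $L>n^2$, then $\Delta=\Theta(n^2/s)$ and [3] suffices. Assume $L\le n^2$ and $s\le n/2$. For a large constant $C$, put

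$$\bar c=Cc\log n,\qquad \sigma^2=C\bar c\log n,\qquad T=\sigma^2/\theta .$$

### 4.1 Estimating Frequencies from an Interval

We first remove the busy values. Every value with an update before time $s/L$ is counted exactly and withheld from all other data structures. Its contribution to the join is added at the end. With probability $0.998$, there are at most $1000s$ such values and they include every value with more than $\bar c$ updates. This follows from Markov's inequality and the bound $(1-s/L)^{\bar c}\le e^{-C\log n}$.

Condition on this set of values. The times of all other values are distributed as in the model, on the interval $[s/L,1]$, which we rescale to $[0,1]$. From now on, each value $u$ has $c_u\le\bar c$ updates, and $\sum_uc_u\le L$.

For an interval $I$ with midpoint $t$, let $r_I=(1-t)/t$ in the causal model and $r_I=1$ in the shuffled model. Define

$$
\varphi_u(I)=\frac{\#\{\text{insertions of }u\text{ in }F\text{ during }I\}-r_I\,\#\{\text{deletions of }u\text{ in }F\text{ during }I\}}{|I|}.
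$$

Define $\gamma_u(I)$ likewise for $G$.

**Lemma 1.** We have $E\varphi_u(I)=f_u$. Moreover, for $\tau\le1/2$:

(a) $\varphi_u([0,\tau])$ is a sum of independent terms of magnitude at most $2\tau^{-2/\kappa}$, and has variance at most $3c_u\tau^{-2/\kappa}$.

(b) $\varphi_u([\tau,1])$ has variance at most $2\tau c_u$.

(c) If $I_1,\dots,I_K$ split $[1/2,1]$ equally, the covariance matrix of $(\varphi_u(I_i))_{i\le K}$ has operator norm at most $8Kc_u$.

*Proof.* Tuples contribute independently. A permanent tuple contributes $1$ in expectation. A transient tuple contributes $0$: in the causal model its insertion and deletion have densities $2(1-t)$ and $2t$, and in the shuffled model both are uniform.

An update with a uniform time contributes variance $(1-|I|)/|I|$. This proves (a) and (b), except for causal transient tuples.

In (a), such a tuple contributes $1/\tau$ with probability $2\tau(1-\tau)$, and $2/\tau-2/\tau^2$ with probability $\tau^2$. Its second moment is at most $6/\tau^2$, and it accounts for two updates. In (b), it contributes $2\tau/(1-\tau^2)$ with probability $(1-\tau)^2$, and $-1/(1+\tau)$ with probability $2\tau(1-\tau)$. Its second moment is $2\tau/(1+\tau)$.

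In (c), an update falls in $I_i$ with probability at most $1/K$ and then has weight at most $2K$ in magnitude. A tuple has at most two updates. Hence $\mathrm{Var}\sum_i\alpha_i\varphi_u(I_i)\le 2c_u(2K)^2\|\alpha\|^2/K$. □

### 4.2 The Algorithm

Counting a value exactly once it has been noticed is the idea of sample-and-hold [13], and our use of short blocks follows [5]. The difficulty is bias: the moment at which a value is noticed depends on its arrival times, and small biases add up over many values. We therefore let the *final* skimmed frequencies, which do not depend on the times, decide which recorded counts are used.

Let $E_F=\{u:\hat f_u\ge T\}$. Each $u\in E_F$ has $\hat f_u\ge\max\{\theta,T\}\ge\sigma$. Let $\tau_u$ be the largest power of two not exceeding $\frac12(\sigma/\hat f_u)^\kappa$. It is one of the $O(\log n)$ *checkpoints* $2^{-j}\in[1/(16n^2),1/2]$. Make the symmetric definitions for $G$.

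**Procedure EARLYSKIM.** Different steps use independent hash functions.

1. Maintain sketches of $f$ and $g$ for skimming.
2. Maintain sketches of $f$ and $g$ as in Fact 2.
3. Sketch the insertion counts and the deletion counts of each stream as in Fact 1, with $b=256s$ and common hash functions. At each checkpoint $\tau$, combine them into sketches of $\varphi([0,\tau])$ and $\gamma([0,\tau])$. Add the $80s$ values with the largest estimates in each to a *watch list*. For a watched value, count its later insertions and deletions in both streams, separately for each period delimited by the checkpoints.
4. If $\sigma\le\theta$, split $[1/2,1]$ into $K=\lceil\theta^2/\sigma^2\rceil$ equal blocks $I_i$. For each watched $u$, accumulate the sums over $i$ of $\varphi_u(I_i)$, $\gamma_u(I_i)$ and their product. On the unwatched values, estimate $\varphi(I_i)\cdot\gamma(I_i)$ by Fact 2, with fresh hash functions for each block, and accumulate these estimates.
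5. At the end, skim $f$ and $g$. Compute the first term of (2) exactly, and estimate the others as in Lemmas 3 and 4.

Keeping the accumulators to $O(\log n)$ fractional bits changes the answer by less than $1$.

### 4.3 Analysis

Condition on $\hat f,\hat g$ satisfying (1), which holds with probability $0.999$. This does not affect the distribution of the times.

**Lemma 2.** With probability $0.999$, every $u\in E_F$ is watched from time $\tau_u$ onward, and likewise for $G$.

*Proof.* At checkpoint $\tau$, let $e=\varphi([0,\tau])-f$. By Lemma 1(a) and Markov's inequality, with probability $0.9999$ we have $\|e\|^2=O(L\tau^{-2/\kappa}\log n)$ at all checkpoints.

Let $u\in E_F$ and $\tau=\tau_u$. Then $\theta/2\le f_u\le\bar c$ and $\tau^{-1/\kappa}\le8f_u/\sigma$. For large $C$ it follows that $\|e\|^2\le sf_u^2$. So, with high probability, every sketch estimate at this checkpoint errs by at most $f_u/4$.

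By Lemma 1(a), $e_u$ has variance $O(f_u^2/(C\log n))$, and its independent terms are $O(f_u/(C\log n))$ in magnitude. Bernstein's inequality gives $|e_u|\le f_u/4$ except with probability $n^{-\Omega(C)}$, which allows a union bound over $u$.

The estimate of $u$ is now at least $f_u/2$. Any value $v$ with so large an estimate has $f_v\ge f_u/8$ or $e_v\ge f_u/8$. There are at most $16s+64s$ such values, so $u$ is selected. □

The next two lemmas define estimators on all outcomes and bound their variances without conditioning on the event of Lemma 2. On that event, the algorithm can compute them.

**Lemma 3.** The subjoin $\hat f\cdot g'$ has an unbiased estimator with variance $O(n\theta\sigma^2)$ in the shuffled model and $O(n\theta\sigma^2+n\sigma^3)$ in the causal model. It also has one with variance $O(n\theta^2\min\{\bar c,n\})$. The same holds for $f'\cdot\hat g$.

*Proof.* On $E_F$, use $\sum_{u\in E_F}\hat f_u\,(\gamma_u([\tau_u,1])-\hat g_u)$. By Lemma 1(b), this is unbiased with variance at most

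$$\sum_{u\in E_F}2\tau_u\bar c\,\hat f_u^2\le\bar c\,\sigma^\kappa\sum_{u\in E_F}\hat f_u^{\,2-\kappa}.$$

For $\kappa=1$, this is at most $2n\sigma^3$. For $\kappa=2$, it is at most $2n\theta\sigma^2$, since $|E_F|\le2n/T$.

The part of $\hat f$ outside $E_F$ has squared norm at most $2nT$. Subtracting $\hat g$ from the sketch of Step 2 gives a sketch of $g'$. Fact 2 then handles this part with variance at most $2(2nT)(2n\theta)/s=8n\theta\sigma^2$.

For the second estimator, apply Fact 2 to all of $\hat f$, using $\|\hat f\|^2\le4n\min\{\bar c,n\}$. □

**Lemma 4.** The subjoin $f'\cdot g'$ has an unbiased estimator with variance $O(n\theta\sigma^2)$.

*Proof.* If $\sigma>\theta$, Fact 2 and (1) give variance at most $8n\theta^3\le8n\theta\sigma^2$.

Otherwise $KL\le2\theta^2L/\sigma^2\le2n\theta$. Put

$$y^i=\varphi(I_i)-\hat f,\qquad z^i=\gamma(I_i)-\hat g,\qquad Q=\frac1K\sum_iy^i\cdot z^i .$$

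Write $y^i=f'+e^i$ and $z^i=g'+d^i$. The families $(e^i)$ and $(d^i)$ are centered and independent of each other. The contribution of $u$ to $Q-f'\cdot g'$ is

$$\frac{f'_u}{K}\sum_id^i_u+\frac{g'_u}{K}\sum_ie^i_u+\frac1K\sum_ie^i_ud^i_u .$$

These three terms are centered and uncorrelated, and different values are independent. The variance of the last term is $K^{-2}$ times the trace of the product of the two covariance matrices. By Lemma 1(c), it is at most $64Kc_u^2$. Thus

$$\mathrm{Var}\,Q\le8\bar c\,(\|f'\|^2+\|g'\|^2)+64K\bar cL=O(n\theta\sigma^2).$$

Our estimator evaluates $Q$ exactly on the watched values and by the fresh sketches on the rest. Given the stream and the watch list, it is unbiased for $Q$, with variance at most $2\sum_i\|y^i\|^2\|z^i\|^2/(sK^2)$. The two squared norms are independent, and each has mean at most $2n\theta+8KL\le18n\theta$. The added variance is therefore $O(n\theta^3/K)=O(n\theta\sigma^2)$.

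Finally, $T\le\theta$ in this case. On the event of Lemma 2, the supports of $\hat f$ and $\hat g$ are thus watched by time $1/2$, and Step 4 supplies everything needed. □

**Theorem 1.** Let $L\ge n$ and $1\le s\le n/2$. In either model, there is a one-pass algorithm with error $O(\Delta\log^{3/2}n)$ that uses $O(s\log^2(mn))$ words of $O(\log(mL))$ bits.

*Proof.* Use the better estimator of Lemma 3 together with Lemma 4. Apply Chebyshev's inequality to the last three terms of (2), and substitute $\sigma=O(\sqrt c\log n)$. The sketches have $O(s\log(mn))$ counters. There are $O(s\log n)$ watched values, each with $O(\log n)$ counters. □

## 5 A Matching Lower Bound

The algorithm now has $s$ bits of memory between updates, with free randomness and unlimited computation. Since $\Delta$ stops growing at $L=n^2$, we may assume $L\le n^2$.

We use $N=C_0s$ values and put

$$c_0=\frac{L}{4\cdot10^4N}=\Theta(c),\qquad\Gamma=C_1\log^2n.$$

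Here $C_0$ is a large constant, $C_1$ is large in terms of $C_0$, and $n$ is large. We first analyze a game with independent arrivals, and then embed it in a stream with deletions.

### 5.1 A Game with Independent Arrivals

Let $V$ be a set of $N'$ values, where $N/8\le N'\le N$. Let $x\in\{0,1\}^V$ have independent entries of mean $\rho$. There are $K$ rounds and fixed sets $V_1,\dots,V_K\subseteq V$.

In round $i$, each value $u$ has an independent Poisson process with $a_{i,u}$ arrivals, of mean $\mu=\lambda/K$. A player computes an $s$-bit state $M_i$ from $M_{i-1}$, these processes, and the bits $x_u$ for $u\in V_i$. The state $M_0$ is fixed. A referee, who sees $M_K$ and all of $x$, must estimate

$$W=\sum_i x\cdot\bar a_i,\qquad\text{where }\bar a_{i,u}=a_{i,u}-\mu .$$

The variance of $W$ is $v=\rho N'\lambda$.

**Lemma 5.** Suppose that $\mu\ge1$, $4/N'\le\rho\le10^{-4}$ and $\sum_i|V_i|\le10^{-4}KN'$. Suppose also that $K=1$ or $\rho=10^{-4}$. Then the referee errs by more than $\sqrt v/100$ with probability at least $1/25$.

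*Proof.* As in work on the coin problem [10], we bound the variance that the states explain.

Given $x$, the inputs of the rounds are independent. They remain so given all the states, since each transition constrains only one round. Hence

$$E[W\mid x,M_1,\dots,M_K]=\sum_id_i,\qquad d_i=E[x\cdot\bar a_i\mid x,M_{i-1},M_i].$$

The $d_i$ are martingale differences, and so are orthogonal.

Fix $i$, the bits of $x$ on $V_i$, and a starting state $q$. Let $M$ be the resulting state, a function of this round's processes. Put $z=E[\bar a_i\mid M]$ and $\Sigma_q=E[zz^{\mathsf T}]$. Then $0\preceq\Sigma_q\preceq\mu I$, and

$$E[d_i^2\mid x,M_{i-1}=q]=x^{\mathsf T}\Sigma_qx .$$

*The trace of $\Sigma_q$.* For probability measures $P,P'$ and a function $\psi$, Cauchy–Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give

$$|E_P\psi-E_{P'}\psi|^2\le2(E_P\psi^2+E_{P'}\psi^2)\,\mathrm{KL}(P\|P').$$

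Take $P$ to be the joint law of $(a_{i,u},M)$, $P'$ the product of its marginals, and $\psi=\bar a_{i,u}z_u$. Then $E_P\psi=Ez_u^2$ and $E_{P'}\psi=0$. Also $E_P\psi^2\le E\bar a_{i,u}^4\le4\mu^2$ and $E_{P'}\psi^2\le\mu^2$. Thus $Ez_u^2\le4\mu\sqrt{I(a_{i,u};M)}$. By independence, these mutual informations sum to at most $s$, so

$$\operatorname{tr}\Sigma_q\le4\mu\sqrt{N's}. \tag{3}$$

*The quadratic form.* Split $x$ into its restriction to $V_i$, the constant vector $\rho$ outside $V_i$, and a centered vector $\xi$ outside $V_i$. The quadratic forms of the first two parts have means at most $\mu\rho|V_i|$ and $\mu\rho^2N'$.

If $K=1$, the starting state is fixed, and (3) gives $E\,\xi^{\mathsf T}\Sigma_q\xi\le4\rho\mu\sqrt{N's}$.

In general the starting state depends on $\xi$, and we use the standard Gaussian linearization. For a standard normal vector $\eta$, Hoeffding's lemma gives

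$$
Ee^{\xi^{\mathsf T}\Sigma_q\xi/\mu}
=Ee^{\sqrt{2/\mu}\,\eta^{\mathsf T}\Sigma_q^{1/2}\xi}
\le Ee^{\eta^{\mathsf T}\Sigma_q\eta/(4\mu)}
\le e^{\operatorname{tr}\Sigma_q/(2\mu)} .
$$

Summing over the $2^s$ states and applying Jensen's inequality yields

$$E\max_q\xi^{\mathsf T}\Sigma_q\xi\le\mu s+2\mu\sqrt{N's}\le3\mu\sqrt{N's}.$$

In either case, the third part contributes at most $10^{-4}\mu\rho N'$ when $C_0$ is large. The form of a sum of three vectors is at most three times the sum of their forms. Therefore

$$\sum_iEd_i^2\le9\cdot10^{-4}\,v. \tag{4}$$

*The referee.* Let $\hat W$ be the estimate. By (4), $E[W\operatorname{sign}\hat W]\le0.03\sqrt v$. On the other hand, $EW^4\le3v^2+4\rho N'\lambda^2\le4v^2$, so Hölder's inequality gives $E|W|\ge\sqrt v/2$. If the lemma failed, Cauchy–Schwarz on the event of a large error would give

$$E[W\operatorname{sign}\hat W]\ge\left(\tfrac12-\tfrac2{100}-\tfrac25\right)\sqrt v=0.08\sqrt v,$$

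a contradiction. □

### 5.2 Hiding Arrivals Among Transient Tuples

We want $\lambda$ independent arrivals per value of $F$, but cannot afford $\lambda$ permanent tuples. The next lemma obtains them with a final frequency of only about $\sqrt\lambda$.

Let $\tau\le1/4$, let $\lambda$ be an integer with $\Gamma\le\lambda\le c\tau/\Gamma$, and put $w=\lceil10\sqrt{\lambda\log n}\rceil$. Draw $A\sim\mathrm{Poisson}(\lambda)$, and let $p$ be $A-\lambda+w$ clamped to $[1,2w]$. Clamping occurs with probability at most $n^{-3}$. Give a value $p$ permanent tuples and an independent $\mathrm{Poisson}(c_0)$ number of transient tuples, with times drawn according to the model.

**Lemma 6.** This stream can be generated using a fair coin, independent of $A$, so that the following holds. On heads, unless clamping occurs, the stream is the union of $A$ insertions at independent uniform times in $[0,\tau]$ and a remainder that is generated independently of $A$ and those times.

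*Proof.* We define a part $Z$ of the stream such that the other updates are $S=p+Y(Z)$ insertions, which are independent and uniform on $[0,\tau]$ given $p$ and $Z$. Let $P_p$ be the law of $Z$ given $p$. We will find an event $\mathcal E$ with $P_1(\mathcal E)\ge3/4$ on which

$$Y(Z)\ge\lambda\qquad\text{and}\qquad\frac{dP_{1+d}}{dP_1}(Z)\ge\frac34\quad\text{for all }0\le d<2w. \tag{5}$$

This suffices, by the usual minorization argument. With $\nu=P_1(\,\cdot\mid\mathcal E)$, we have $P_p\ge\nu/2$ for all $p\in[1,2w]$. Draw $Z$ from $\nu$ on heads and from $2P_p-\nu$ on tails. On heads and without clamping, $S=A+(Y(Z)-\lambda+w)$. The remainder consists of $Z$ and the last $Y(Z)-\lambda+w\ge0$ insertions.

In proving (5), note that $w^2\log n/(c_0\tau)$ is an arbitrarily small constant when $C_1$ is large.

*Shuffled model.* Let $Z$ consist of all $D$ deletions and the $B$ insertions after $\tau$. Then $Y=D-B$, and $B\sim\mathrm{Bin}(D+p,1-\tau)$ given $D$. Put $S_1=Y+1$ and $t=\tau(D+1)$. The likelihood ratio is

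$$\prod_{j=1}^d\frac{\tau(D+1+j)}{S_1+j}\ge\Big(\frac t{S_1+d}\Big)^d .$$

Under $P_1$, Chebyshev's inequality gives $t\ge3c_0\tau/4$ and $|S_1-t|\le3\sqrt t$ with probability at least $3/4$. Then $Y\ge\lambda$, and the ratio is at least $\exp(-3d/\sqrt t-d^2/t)\ge3/4$.

*Causal model.* Let $Z$ consist of the updates after $\tau$, together with the updates of the tuples deleted before $\tau$. The latter are independent of $p$ and of everything else. Let $X(t)$ be the number of tuples alive at time $t$. Then $X(1)=p$ and $S=X(\tau)$, and $Z$ determines $X(t)-p$ for $t\ge\tau$.

Deletion times form a Poisson process of intensity $2c_0t$. A tuple alive at time $t$ has an insertion time uniform on $[0,t]$, whatever its future. So *in reversed time*, $X$ is a Markov chain that starts at $p$, increases at rate $2c_0t$, and decreases at rate $X/t$.

Under $P_1$, let $X_j\ge1$ be the number of live tuples just after the $j$th insertion in $(\tau,1]$. Replacing $p=1$ by $1+d$ raises the whole path by $d$. This multiplies the rate of the $j$th downward jump by $1+d/X_j$, and the exponential holding factor by $\exp(-\int_\tau^1(d/t)\,dt)=\tau^d$. With $H_k=\sum_jX_j^{-k}$, we obtain

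$$
\ln\frac{dP_{1+d}}{dP_1}=d\ln\tau+\sum_j\ln\Big(1+\frac d{X_j}\Big)\ge d\Big(H_1-\ln\frac1\tau\Big)-\frac{d^2}2H_2 . \tag{6}
$$

The number of transient tuples alive at time $t$ is Poisson with mean $2c_0t(1-t)$. Hence

$$
\beta:=\int_\tau^1E\Big[\frac2{X(t)+1}\Big]\frac{dt}t\le\int_\tau^1\min\Big\{2,\frac1{c_0t(1-t)}\Big\}\frac{dt}t=O\Big(\frac{\log n}{c_0\tau}\Big).
$$

In reversed time, $H_1$ has compensator $\int_\tau^1\mathbf 1[X(t)>0]\,dt/t$. Their difference has second moment

$$EH_2=\int_\tau^1E\Big[\frac{\mathbf 1[X(t)>0]}{X(t)}\Big]\frac{dt}t\le\beta.$$

The compensator is at most $\ln(1/\tau)$, and its expected shortfall is at most $\beta$. Thus $E|H_1-\ln(1/\tau)|\le\sqrt\beta+\beta$.

Since $w^2\beta$ is small, Markov's inequality shows that, with probability $0.9$, the right side of (6) is at least $\ln(3/4)$ for all $d<2w$. Also $Y=X(\tau)-1\ge\lambda$ with probability $0.9$, because $X(\tau)$ dominates a Poisson variable of mean $c_0\tau$. This proves (5). □

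We also need to conceal the dense values of $G$ until time $\tau$.

**Lemma 7.** Suppose $\tau\le1/4$, $h\le c/\Gamma$ and $h\tau^{1/\kappa}\le\sqrt c/\Gamma$. For $x\in\{0,1\}$, give a value $hx$ permanent and $\mathrm{Poisson}(c_x)$ transient tuples. For a suitable $c_1\in[0,c_0]$, the two laws of its updates in $[0,\tau]$ have total variation distance at most $1/2$.

*Proof.* Replace the $\mathrm{Bin}(h,\tau)$ early permanent insertions by $\mathrm{Poisson}(h\tau)$ of them. This costs at most $\tau\le1/4$ in total variation [14]. We also use the Hellinger bound

$$d_{TV}(\mathrm{Poisson}(a),\mathrm{Poisson}(b))\le|\sqrt a-\sqrt b|\le|a-b|/\sqrt a.$$

In the shuffled model take $c_1=c_0$. The two laws then differ only in the number of tuples whose sole update in $[0,\tau]$ is an insertion. This number is Poisson with mean $c_0\tau(1-\tau)+hx\tau$. The distance is at most $2h\sqrt{\tau/c_0}\le1/4$.

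In the causal model take $c_1=c_0-h/(2(1-\tau))$. The number of tuples alive at $\tau$ is then Poisson with mean $2c_0\tau(1-\tau)$ for both $x$, and their insertion times are uniform. The number of tuples already deleted is independently $\mathrm{Poisson}(c_x\tau^2)$. The distance is at most $h\tau/\sqrt{c_0}\le1/4$. □

### 5.3 Analysis

**Lemma 8.** Suppose $N\le n\le m$. Let $\tau\le1/4$, and let $h,\lambda$ be positive integers with $\Gamma\le\lambda\le\min\{c\tau,\theta^2\}/\Gamma$. Every $s$-bit algorithm has error

(a) $\Omega(\sqrt{nh\lambda})$, if $\theta\le h\le\min\{n,c\}/\Gamma$ and $h\tau^{1/\kappa}\le\sqrt c/\Gamma$;

(b) $\Omega(h\sqrt{s\lambda})$, if $h\le\min\{\theta,\lambda\}/\Gamma$.

*Proof.* Generate the $N$ values of $F$ independently as in Lemma 6. Let $g_u=hx_u$, with independent bits $x_u$ of mean $\rho$.

In case (a), take $\rho=n/(10^4Nh)$ and add transient tuples to $G$ as in Lemma 7. The two laws in that lemma share mass $1/2$. We can therefore generate the $G$-prefix of each value using a second fair coin, on whose heads the prefix is independent of $x_u$.

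In case (b), take $\rho=10^{-4}$ and give $G$ no transient tuples. Draw $h$ potential arrival times for each value, and use them if $x_u=1$.

In both cases $\|f\|_1\le2wN\le n/4$ and $E\|g\|_1\le n/10^4$. The expected number of transient updates is at most $L/10^4$. So we obtain an $(n,L)$-instance with probability $0.999$. Given the instance, the times are distributed exactly as the model prescribes.

Let $V$ be the set of values all of whose coins show heads. With probability $0.999$, $|V|\ge N/8$. For $u\in V$, use the union in Lemma 6 whether or not clamping occurs, and write $f_u=A_u-\lambda+w$. This changes the experiment with probability at most $n^{-2}$.

Now condition on the algorithm's randomness, on $V$, on everything about the values outside $V$, and on the remainders of Lemma 6. Condition also on the $G$-prefixes in case (a), and on the potential arrival times in case (b). On $V$, the bits $x_u$ and the Poisson processes of $A_u$ insertions are still independent, with their original laws. Moreover,

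$$f\cdot g=h\sum_{u\in V}x_u(A_u-\lambda)+(\text{a known function of }x).$$

This is the game of Section 5.1. In case (a), take $K=1$ and $V_1=\emptyset$. Here $\rho\le10^{-4}$ because $h\ge\theta$, and $\rho|V|\ge4$ because $h\le n/\Gamma$. In case (b), split $[0,\tau]$ into $K=10^4h\le\lambda$ equal rounds, and let $V_i$ contain the values with a potential $G$-arrival in round $i$. Then $\sum_i|V_i|\le h|V|$.

In both cases the referee can generate the stream after $\tau$ from $x$ and finish running the algorithm. By Lemma 5, the error exceeds $h\sqrt{\rho N\lambda/8}/100$ with conditional probability at least $1/25$. After subtracting the exceptional events above, more than $0.01$ remains. Hence some $(n,L)$-instance has failure probability above $0.01$. □

**Theorem 2.** There is a constant $a$ such that the following holds in either model. If $n$ is large, $L\ge n$, $m\ge n$ and $1\le s\le n/\log^an$, then no one-pass algorithm with $s$ bits of memory has error $\Delta/\log^an$.

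*Proof.* For large $a$ we have $\theta\ge\Gamma^{10}$. Since $n\le L\le n^2$, we have $\theta\le c\le n\theta$ and $\Delta_{\rm sh}=\sqrt{n\theta c}$. Write $\gtrsim$ for inequality up to a factor $\Gamma^{O(1)}$.

*Case 1: $c\le\Gamma^{10}\theta^2$.* Apply Lemma 8(b) with

$$\tau=\tfrac14,\qquad\lambda=\lfloor\min\{c/4,\theta^2\}/\Gamma\rfloor,\qquad h=\lfloor\theta/\Gamma^4\rfloor .$$

The error is $\gtrsim\theta\sqrt{sc}=\Delta_{\rm sh}$. As $\sqrt c\le\Gamma^5\theta$, we also have $\Delta_{\rm sh}\gtrsim\Delta_{\rm ca}$.

*Case 2: $c>\Gamma^{10}\theta^2$.* Since $c\le n\theta$, we have $n>\Gamma^{10}\theta$. Apply Lemma 8(a) with

$$\tau=\theta^2/c,\qquad\lambda=\lfloor\theta^2/\Gamma\rfloor,\qquad h=\lfloor c/(\Gamma\theta)\rfloor .$$

Its hypotheses hold in both models, because $h\tau\le h\sqrt\tau\le\sqrt c/\Gamma$. The error is $\gtrsim\sqrt{nc\theta}=\Delta_{\rm sh}$.

In the causal model, apply Lemma 8(a) once more, with

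$$h=\Big\lfloor\frac{\min\{n,c\}}\Gamma\Big\rfloor,\qquad\tau=\min\Big\{\frac14,\frac{\sqrt c}{\Gamma h}\Big\},\qquad\lambda=\Big\lfloor\frac{\min\{c\tau,\theta^2\}}\Gamma\Big\rfloor .$$

Here $h\ge\theta$, and $\lambda\ge\Gamma$ because $c\tau\ge\sqrt c\ge\theta$. Since $c/4\ge\theta^2$, the squared error is

$$\gtrsim n\min\{c^{3/2},h\theta^2\}\gtrsim n\min\{c^{3/2},c\theta^2,n\theta^2\}.$$

This gives the remaining term of $\Delta_{\rm ca}$. □

Changing $s$ by a polylogarithmic factor changes $\Delta$ by at most a polylogarithmic factor. Theorems 1 and 2 therefore match whenever $n\le m\le\mathrm{poly}(n)$ and $\mathrm{polylog}(n)\le s\le n/\mathrm{polylog}(n)$. (For $L>n^2$, the Count-Min counters can be kept modulo $n+1$, so their length does not depend on $L$.)

## 6 Conclusions

We have determined, up to polylogarithmic factors, how much a random arrival order can reduce the additive error of join-size estimation with deletions. With little turnover, the error $n^2/s$ of the skimmed sketch falls to about $n^{3/2}/s$. As turnover grows the gain disappears, and it disappears sooner when deletions must follow their insertions.

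Our lower bound concerns additive error and anonymous updates. It leaves open the effect of tuple identifiers, and the best relative error under a promise on the join size.
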